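# Sure screening for Cox models under covariate-dependent censoring: a cube-root law and the minimax threshold at every sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marginal screening is the usual first step in relating survival to an ultra-high-dimensional covariate vector. Its guarantees restrict how censoring may depend on the covariates, although the Cox model itself does not. We determine what screening can achieve when censoring depends on all $p$ covariates in an unknown way, subject only to bounds on how quickly it acts. Let the covariates be independent, or Gaussian with known covariance. A log-rank statistic built from the earliest failures then retains every coefficient above
$$(1+o(1))\{6Lv\log(p)/n\}^{1/3},$$
with a vanishing expected number of false positives. Here $v$ and $L$ measure the heterogeneity of risk and of censoring. No sparsity is needed. The exponent and the constant are optimal among marginal procedures even with two nonzero coefficients, and among all procedures when there are many weak effects. For Gaussian covariates we also find the minimax order of the threshold at every sparsity. It has four regimes, and each is attained in polynomial time.

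KEYWORDS: Cox model; covariate-dependent censoring; false positive control; minimax lower bound; sure independence screening; weighted log-rank statistic.

RUNNING TITLE: Screening under covariate-dependent censoring

## 1 Introduction

Genomic studies of survival record far more covariates than subjects. The analysis commonly begins by testing the covariates one at a time and discarding most of them. Fan and Lv (2008) justified this practice for linear models, and Fan et al. (2010) adapted it to Cox regression. Zhao and Li (2012) developed a theory for censored outcomes and chose the cutoff by fixing the tolerable number of false positives. The familiar conclusion of this literature is that signals of order $\{\log(p)/n\}^{1/2}$ can be found.

With censored data, that conclusion needs extra conditions. Zhao and Li (2012) assume that the unimportant covariates are independent of the censoring time. They also assume that each important covariate is sufficiently correlated with the probability of an observed failure, a quantity that depends on the censoring. Gorst-Rasmussen and Scheike (2013), in their main theorem, allow censoring to depend only on irrelevant covariates, and they remark that strong restrictions seem necessary. Huang et al. (2023) assume fully independent censoring. Yet dropout and death from other causes may depend on the same covariates as the disease.

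Two questions arise. The first is whether screening remains possible without these restrictions, and at what cost. The second is whether joint modelling can remove the cost. Debiased Cox regression (Fang et al., 2017; Yu et al., 2021; Fan et al., 2026) permits covariate-dependent censoring, but its theory requires $o(n^{1/2})$ nonzero coefficients together with conditions on the inverse information. This excludes a situation raised in the discussion of Zhao and Li (2012): many effects are weak but nonzero, and the goal is to retain those that are large for the given $n$.

We answer both questions for independent covariates and for Gaussian covariates with known covariance. Marginal screening survives, but its threshold becomes a cube root, whose constant we find. In the Gaussian case, and apart from logarithms, joint modelling removes the whole cost up to sparsity $n^{1/2}$ and part of it up to sparsity $n$. The rate changes again at $n^{3/4}$. Beyond sparsity $n$, joint modelling cannot even improve the constant.

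Several earlier ideas enter the argument. DiRienzo and Lagakos (2001) showed that covariate-dependent censoring can invalidate the log-rank test. Identification from behaviour near time zero is classical in competing risks and frailty models (Heckman and Honoré, 1989), where it leads to rates slower than $n^{-1/2}$ (Ishwaran, 1996; Horowitz, 1999). Triangular weights give exact constants in sup-norm estimation of Lipschitz functions (Korostelev, 1993; Donoho, 1994). In linear regression, an unknown design covariance costs $s\log(p)/n$ at sparsity $s$ (Cai and Guo, 2017; Javanmard and Montanari, 2018). The cost found here arises with a known covariate law and has different exponents. To our knowledge, neither the screening constant nor these rates were previously known.

Section 2 formulates the problem. Section 3 gives the procedure and the theorems, and Section 4 discusses their scope. The formal assumptions and all proofs are in the Appendix.

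## 2 Screening with false positive control

We observe $n$ independent copies of $(X,\delta,\mathbf Z)$, where $X=\min(T,C)$, $\delta=I(T\le C)$ and $\mathbf Z\in\mathbb R^p$. The times $T$ and $C$ are independent given $\mathbf Z$, and $T$ has hazard
$$\lambda(t;\mathbf Z)=\lambda_0(t)\exp(\boldsymbol\alpha^T\mathbf Z).$$
The baseline $\lambda_0$ is unknown, positive and locally integrable, with infinite integral. Define
$$V=\frac{e^{\boldsymbol\alpha^T\mathbf Z}}{Ee^{\boldsymbol\alpha^T\mathbf Z}},\qquad \Lambda(t)=E\int_0^t\lambda(u;\mathbf Z)\,du,\qquad G_t=P(C\ge t\mid\mathbf Z).$$
Thus $V$ is the relative risk and $\Lambda$ is the mean cumulative hazard. We assume that $\operatorname{sd}(V)\le v$. Our only restriction on the censoring is
$$1-EG_t\le M\Lambda(t),\qquad \operatorname{sd}(G_t)\le L\Lambda(t)\qquad\text{whenever }\Lambda(t)\le1. \tag{1}$$
For example, (1) holds if $C$ has a continuous conditional cumulative hazard with mean at most $M\Lambda(t)$ and standard deviation at most $L\Lambda(t)$. The dependence of $G_t$ on $\mathbf Z$ need not be sparse, smooth or monotone. Independent censoring has $L=0$.

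Let $\mathcal P_s$ be the class of these models with at most $s$ nonzero coefficients, as specified by Assumptions 1–3. The choice $s=p$ imposes no sparsity. Write
$$\ell=\log(p)/n,\qquad \mathcal M_\rho=\{j:|\alpha_j|\ge\rho\},\qquad \mathcal N=\{j:\alpha_j=0\}.$$
Coefficients between $0$ and $\rho$ are allowed, and a procedure may keep or drop them.

A procedure $\hat{\mathcal M}$ *screens at level $\rho$* over $\mathcal P_s$ if
$$\sup_{\mathcal P_s}E|\hat{\mathcal M}\cap\mathcal N|\to0\qquad\text{and}\qquad\inf_{\mathcal P_s}P(\mathcal M_\rho\subseteq\hat{\mathcal M})\to1.$$
The level $\rho$ is *out of reach* over $\mathcal P_s$ if every procedure with $\sup_{\mathcal P_s}E|\hat{\mathcal M}\cap\mathcal N|\le p^{o(1)}$ satisfies
$$\inf_{\mathcal P_s}P(\mathcal M_\rho\subseteq\hat{\mathcal M})\to0.$$
Our upper and lower bounds therefore both apply to any fixed positive budget of false positives. A procedure is *marginal* if its decision about covariate $j$ uses only $(X_i,\delta_i,Z_{ij})_{i\le n}$, as in Zhao and Li (2012).

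## 3 Early-failure screening

### 3.1 Method

Put $\mathbf W=\mathbf Z$ for independent covariates, and $\mathbf W=\Sigma^{-1}\mathbf Z$ for Gaussian covariates with covariance $\Sigma$. The covariates are scaled so that $\operatorname{var}(W_j)=1$. In both cases $W_j$ is independent of the other covariates $\mathbf Z_{-j}$.

Censoring destroys this independence within the risk set, but by (1) it does so gradually. Early failures are therefore nearly unconfounded, and later ones should receive less weight. For $L>0$, define
$$\rho_*=(6Lv\ell)^{1/3},\qquad h_*=\rho_*/(Lv).$$
Fix $\varepsilon\in(0,1)$. Early-failure screening proceeds as follows.

1. Find the first $m=\lceil nh_*\rceil$ observed failure times $t_1<\dots<t_m$. If there are fewer than $m$, retain nothing.
2. Let $\mathbf W_{(k)}$ belong to the subject failing at $t_k$, and let $\bar{\mathbf W}(t)$ be the average of $\mathbf W_i$ over $\{i:X_i\ge t\}$. Compute
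$$\mathbf S=\sum_{k=1}^m w_k\{\mathbf W_{(k)}-\bar{\mathbf W}(t_k)\},\qquad w_k=\frac{2(m+1-k)}{m(m+1)}.$$
3. Retain covariate $j$ if $|S_j|\ge\gamma_n=\frac23(1+\varepsilon)\rho_*$.

The procedure fits no model and uses the times only through their ranks. For independent covariates it is marginal.

### 3.2 Theoretical properties

We first quantify the distortion caused by censoring. Rescale time so that $\Lambda(t)=t$. The population version of a log-rank increment is
$$\mathbf d(t)=\frac{E(\mathbf WVH_t)}{E(VH_t)}-\frac{E(\mathbf WH_t)}{EH_t},\qquad H_t=P(X\ge t\mid\mathbf Z)=e^{-tV}G_t.$$

**Theorem 1.** *Under Assumptions 1–3 there are constants $t_0,c>0$ such that, for all $j$ and all $t\le t_0$:*

(i) $|d_j(0)|\ge|\alpha_j|/c$ *and* $|d_j(0)-\alpha_j|\le c\alpha_j^2$;

(ii) $\sum_j\{d_j(t)-d_j(0)\}^2\le ct^2$;

(iii) $|d_j(t)-d_j(0)|\le t(Lv+cLt+c|\alpha_j|)$.

Thus censoring shifts a small signal at speed at most about $Lv$, and it can shift only a few signals at that speed. These two facts give the screening guarantee.

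**Theorem 2 (Sure screening and false positive control).** *Under Assumptions 1–4 with $L>0$, early-failure screening screens at level $(1+2\varepsilon)\rho_*$ over $\mathcal P_p$. If $L=0$, the same statistic, with $m$ a small multiple of $n$ and a cutoff of order $\ell^{1/2}$, screens at a level of order $\ell^{1/2}$.*

Two thirds of $\rho_*$ pays for multiple testing, and one third pays for censoring bias. When $L>0$ the procedure uses only $o(n)$ failures. The next theorem shows that, in the worst case, nothing is lost by this.

**Theorem 3 (Optimality of the constant).** *Let $\mathbf Z\sim N(0,I_p)$ and $L>0$, and let Assumptions 2–4 hold. For each $\varepsilon\in(0,1)$ there is a constant $M_0(\varepsilon,L,v)$ such that, for $M\ge M_0$, the level $(1-\varepsilon)\rho_*$ is out of reach*

(a) *for marginal procedures over $\mathcal P_2$;*

(b) *for all procedures over $\mathcal P_s$, whenever $s\ell\to\infty$.*

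Consider marginal screening for coefficients of size $n^{-\kappa}$. Independent censoring permits $\log p=o(n^{1-2\kappa})$. Under (1), for $\kappa<1/3$ and large $M$, the boundary is instead
$$\log p\sim n^{1-3\kappa}/(6Lv).$$
For $\kappa\ge1/3$, no marginal procedure succeeds in the dimensions considered here.

It remains to find how much a joint analysis gains from sparsity. Define
$$r(s)=\begin{cases}\ell^{1/2}, & 1\le s\le\ell^{-1/2},\\ s^{1/2}\ell^{3/4}, & \ell^{-1/2}\le s\le\ell^{-3/4},\\ s^{1/6}\ell^{1/2}, & \ell^{-3/4}\le s\le\ell^{-1},\\ \ell^{1/3}, & \ell^{-1}\le s\le p.\end{cases}$$

**Theorem 4 (Minimax threshold at every sparsity).** *Let Assumptions 1(b) and 2–4 hold with any $L,M>0$. There are constants $c_1,c_2>0$ such that, for every sequence $s=s_n$:*

(a) *a polynomial-time procedure screens at level $c_1r(s)$ over $\mathcal P_s$;*

(b) *if $\Sigma=I_p$, the level $c_2r(s)$ is out of reach for all procedures over $\mathcal P_s$.*

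The regimes come from the following balance. A preliminary fit leaves an error of size $(s\ell)^{1/2}$ in the risk score. Using failures up to time $h$ then gives noise $(\ell/h)^{1/2}$ and bias $h(s\ell)^{1/2}$. The subjects who have already left the risk set supply a correction, after which the bias is $h^{1/2}s\ell$. The rate $r(s)$ results from choosing the better estimator and the best $h$.

## 4 Discussion

Independence between censoring and covariates is not needed for sure screening with false positive control. Its role is to improve the exponent from $1/3$ to $1/2$. The function $r(s)$ also gives a precise form to the sample-size-dependent notion of importance suggested by Zhao and Li (2012). It is the order of the smallest coefficient whose retention can be guaranteed, and it depends on how many weaker effects are present.

The results have limits. The upper bounds require independent covariates or a known Gaussian covariance, and we do not treat an estimated covariance. The constants $L$ and $v$ must be supplied, so their product is best regarded as a sensitivity parameter. The procedure of Theorem 4 also uses $s$ and the other constants of the class. The constant in Theorem 3 is shown to be optimal for large $M$, while the rates in Theorem 4 hold for every $M$. All statements are asymptotic, and finite-sample calibration remains to be studied.

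## A Appendix

We write $|\cdot|_r$ for vector norms and $\|\cdot\|_r$ for $L^r$ norms of random variables. Constants implied by $\lesssim$ and $O(\cdot)$ are uniform over the model class and do not depend on $n$, $p$ or $s$. The letter $c$ denotes such a positive constant and may change between occurrences. Throughout, $n$ is sufficiently large.

### A.1 Assumptions

The constants $K,A,v,M>0$ and $L\ge0$ are fixed, with $A^2\ge\log(1+v^2)$.

**Assumption 1.** *One of the following holds.*

(a) *The $Z_j$ are independent with mean $0$, variance $1$ and $Ee^{xZ_j}\le e^{Kx^2}$ for all real $x$.*

(b) *$\mathbf Z\sim N(0,\Sigma)$, where $\Sigma$ is known, has eigenvalues in $[1/K,K]$, and satisfies $(\Sigma^{-1})_{jj}=1$.*

**Assumption 2.** *$|\boldsymbol\alpha|_2\le A$, $\operatorname{sd}(V)\le v$, and at most $s$ entries of $\boldsymbol\alpha$ are nonzero.*

**Assumption 3.** *$T$ and $C$ are independent given $\mathbf Z$, and (1) holds.*

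**Assumption 4.** *$3\log n\le\log p\le n/(\log n)^4$.*

Our procedures use only the ranks of the times, so in proving upper bounds we take $\Lambda(t)=t$. Let $V_{\boldsymbol\theta}=e^{\boldsymbol\theta^T\mathbf Z}/Ee^{\boldsymbol\theta^T\mathbf Z}$. By Assumption 1, unit linear forms in $\mathbf Z$ and $\mathbf W$ are uniformly sub-Gaussian. Each moment of $V_{\boldsymbol\theta}$ is therefore bounded on $|\boldsymbol\theta|_2\le A+1$.

Put $F_t=1-H_t=P(X<t\mid\mathbf Z)$. Since $F_t\le tV+1-G_t$, condition (1) gives
$$\|F_t\|_2\lesssim t\qquad(t\le1). \tag{2}$$
Fix $t_0\in(0,1]$ so that $E(V_{\boldsymbol\theta}F_t)\le1/2$ for all $t\le t_0$ and $|\boldsymbol\theta|_2\le A+1$.

Given $\mathbf Z$, an observed failure has subdensity $VH_t$. This has two consequences.

**(F1)** For $t\le t_0$, $P(\delta=1,X\le t)$ equals $t+O(t^2)$ and is at least $t/2$.

**(F2)** Given all the $(X_i,\delta_i)$, the covariate vectors of the failing subjects are independent. The one failing at $t_k$ has density $VH_{t_k}/E(VH_{t_k})$ relative to the law of $\mathbf Z$. If $t_k\le t_0$ this density is at most $2V$, so the coordinates of $\mathbf W_{(k)}$ are uniformly sub-exponential.

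### A.2 Proof of Theorem 1

We compare the model with one in which the contribution of $W_j$ is removed.

In both cases of Assumption 1, $Z_j-W_j$ is a function of $\mathbf Z_{-j}$, and $W_j$ is independent of $\mathbf Z_{-j}$. With $\psi(x)=\log Ee^{xW_j}$ we therefore have
$$V=V'\exp\{\alpha_jW_j-\psi(\alpha_j)\},\qquad V'=E(V\mid\mathbf Z_{-j}).$$
Hence $\|V'-1\|_2\le v$, and $\|V-V'\|_r\lesssim|\alpha_j|$ for each fixed $r$. Also $d_j(0)=E(W_jV)=\psi'(\alpha_j)$. The function $\psi'$ is increasing and equals $x+O(x^2)$ on $[-A,A]$. This proves (i).

Direct calculation gives
$$\mathbf d(t)-\mathbf d(0)=\frac{\mathbf d(0)E(VF_t)-E(\mathbf WVF_t)}{1-E(VF_t)}+\frac{E(\mathbf WF_t)}{1-EF_t}. \tag{3}$$
By (2) and the Cauchy–Schwarz inequality, the inner product of (3) with any unit vector is $O(t)$. This proves (ii).

For (iii), put $F'_t=1-e^{-tV'}G_t$, so that $|F_t-F'_t|\le t|V-V'|$. Replacing $(V,F_t)$ by $(V',F'_t)$ in the $j$th numerators of (3) changes them by $O(t|\alpha_j|)$. For any square-integrable function $Q$ of $\mathbf Z_{-j}$,
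$$|E(W_jQF'_t)|=|\operatorname{cov}(W_jQe^{-tV'},G_t)|\le\|Q\|_2Lt. \tag{4}$$
The denominators in (3) are $1+O(t)$ and at least $1/2$. Using (4) with $Q=V'$ and $Q=1$, we obtain
$$d_j(t)-d_j(0)=-E\{W_j(V'-1)F'_t\}+O(Lt^2+t|\alpha_j|).$$
Now apply (4) with $Q=V'-1$. ∎

### A.3 Proof of Theorem 2

We split $\mathbf S$ into signal, bias and noise, and then count the errors. First let $L>0$. The weights satisfy
$$\sum w_k=1,\qquad\sum kw_k\sim m/3,\qquad\sum w_k^2\sim4/(3m),\qquad\max w_k\le2/m.$$

Note that $h_*\to0$ and $nh_*/\log p\to\infty$. By (F1) and the binomial Chernoff bound, with probability $1-O(p^{-2})$,
$$t_k\le k/n+\varepsilon h_*/6\qquad\text{for all }k\le m. \tag{5}$$

The functions $W_j^+I(X\ge t)$, $W_j^-I(X\ge t)$ and $I(X\ge t)$ are monotone in $t$. Each family is thus covered by $O(n)$ brackets of $L^1$ size $1/n$ with sub-Gaussian endpoints. A union bound gives, with probability $1-O(p^{-2})$,
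$$\sup_{t\le t_0}\left|\bar{\mathbf W}(t)-E(\mathbf WH_t)/EH_t\right|_\infty\lesssim\ell^{1/2}=o(\rho_*). \tag{6}$$
Failure of (5) or (6) contributes $O(1/p)$ to the expected number of false positives.

When (5) and (6) hold, uniformly in $j$,
$$S_j=d_j(0)+b_j+N_j+O(\ell^{1/2}),\qquad\mathbf b=\sum_kw_k\{\mathbf d(t_k)-\mathbf d(0)\},$$
where $N_j$ is $\sum_kw_kW_{(k)j}$ minus its conditional mean under (F2). Condition on values of the $(X_i,\delta_i)$ satisfying (5).

Call $j$ *small* if $|\alpha_j|\le\rho_*^{1/2}$. For small $j$, Theorem 1(iii) and (5) give
$$|b_j|\le(1+\varepsilon)\rho_*/3.$$
Theorem 1(ii) gives $|\mathbf b|_2\lesssim\rho_*$. The set $\mathcal J=\{j:|b_j|>\varepsilon\rho_*/6\}$ therefore has bounded size.

For small $j$, the conditional variance of $W_{(k)j}$ is at most $E(W_j^2V)/E(VH_{t_k})=1+o(1)$. Moreover, $(2\rho_*/3)^2=8\log(p)/(3nh_*)$. Bernstein's inequality now gives, for each fixed $x>0$,
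$$P(|N_j|\ge2x\rho_*/3)\le2p^{-x^2+o(1)}. \tag{7}$$
For the other $j$ the variances are bounded, so (7) holds with $cx^2$ in place of $x^2$.

Suppose that $\alpha_j=0$. If $j\notin\mathcal J$, retention requires $|N_j|\ge\frac23(1+\varepsilon/2)\rho_*$, which has probability $O(p^{-1-\varepsilon/2})$. If $j\in\mathcal J$, it requires $|N_j|\ge\rho_*/3$, which has probability $o(1)$. Summing over $j$ shows that the expected number of false positives tends to zero.

Now suppose that $|\alpha_j|\ge(1+2\varepsilon)\rho_*$. There are at most $A^2/\rho_*^2=O(n^{2/3})=O(p^{2/9})$ such indices, and three cases.

- If $j$ is small and $j\notin\mathcal J$, a miss requires $|N_j|\ge\rho_*/3$. This has probability at most $2p^{-1/4+o(1)}$, and $1/4>2/9$.
- If $j$ is small and $j\in\mathcal J$, a miss requires $|N_j|\ge\varepsilon\rho_*/2$. This has probability $o(1)$, and there are boundedly many such $j$.
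- If $j$ is not small, then $|d_j(0)|/\rho_*\to\infty$ while $b_j=O(\rho_*)$. A miss has probability $O(p^{-2})$.

A union bound proves sure screening.

Finally, let $L=0$ and $m=\lceil cn\rceil$ with $c$ small. By (F1), $t_m\le4c$ with probability $1-O(p^{-2})$. Theorem 1 then gives $|b_j|\le|d_j(0)|/2$ for every $j$. By (6) and Bernstein's inequality, the remaining errors are uniformly $O(\ell^{1/2})$ with probability $1-O(p^{-2})$. Thresholding at a large multiple of $\ell^{1/2}$ proves the last assertion. ∎

### A.4 A masking construction

Both lower bounds use a censoring mechanism that cancels the marginal effect of one covariate. It does so by preferentially removing subjects according to their remaining risk.

Let $\mathbf Z\sim N(0,I_p)$ and $a_0^2=\log(1+v^2)$. Fix constants $a_1\in(0,a_0)$, $\mu>0$ and $B\ge1$, and a bounded, nondecreasing, nonconstant function $g$. The numbers $a\in(0,a_1]$, $h\in(0,1]$ and $0<\rho\lesssim\ell^{1/3}$ may vary with $n$. For an index $j$ and a unit vector $\mathbf u$ with $u_j=0$, put
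$$U=\mathbf u^T\mathbf Z,\quad R=e^{aU-a^2/2},\quad\xi=Z_jI(|Z_j|\le\rho^{-1/2}),\quad\eta=2\rho^{1/2},\quad\zeta=\frac{\rho}{ah}.$$
Then $\eta\to0$ and
$$|e^{\pm\rho\xi}-1|\le\min\{\eta,(1+\eta)\rho|\xi|\}.$$

Choose a constant $\tau\ge1$ with $Ee^{-\tau R}\le e^{-2}$ for all $a\le a_0$. For $t\le\tau$, let
$$\Gamma_t=\exp[-t\{\mu+(1+\eta)R\}].$$
Write $E_t$ and $\operatorname{cov}_t$ for moments under the law of $U$ reweighted by $\Gamma_t$. This law does not depend on $\mu$. Its density relative to $N(0,1)$ is uniformly bounded above, and uniformly bounded below on compact sets. In particular $c_0\le E_tR\le1$ for some $c_0=c_0(v)>0$, where the upper bound holds because $\Gamma_t$ decreases in $R$.

Define
$$g_t=\frac{\{g(U)-E_tg(U)\}\,E_tR}{\operatorname{cov}_t\{g(U),R\}},$$
so that
$$E(\Gamma_tg_t)=0,\qquad E(R\Gamma_tg_t)=E(R\Gamma_t). \tag{8}$$
With an independent copy $(U',R')$, the denominator equals $\frac12E_t[\{g(U)-g(U')\}(R-R')]$. The integrand is nonnegative. Restricting it to two fixed, separated intervals on which $g$ differs shows that the denominator is at least $ca$. Its derivative in $t$ is $-(1+\eta)E_t[\{g(U)-E_tg(U)\}(R-E_tR)^2]=O(a^2)$. Therefore
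$$|g_t|+|\partial_tg_t|\lesssim1/a. \tag{9}$$

Finally, set
$$\kappa_t=\min\left\{1,\frac{t}{h\max(1,|\xi|/B)}\right\},\qquad y_t=\kappa_t(1-e^{-\rho\xi})g_t.$$
Then $y_0=0$. By (9), there is a constant $c_3=c_3(v,B,g)$ with
$$|\partial_ty_t|\le c_3\zeta/4,\qquad|y_t|\lesssim\rho^{1/2}/a,\qquad\|y_t\|_2\le(1+\eta)\rho\min(1,t/h)\|g_t\|_2. \tag{10}$$

**Lemma 1.** *Suppose that, for constants $L'<L$ and $\varepsilon\in(0,1)$ and all large $n$,*

(i) $c_3\zeta\le\mu\le c_0M/2$, *and* $|y_t|\le1/2$ *for* $t\le\tau$;

(ii) $\|y_t\|_2\le L't$ *for* $t\le1$;

(iii) $(1+1/\mu)(1+2/B)\rho^2h/6\le(1-\varepsilon)\ell$.

*Then the level $\rho$ is out of reach for marginal procedures over $\mathcal P_2$. It is out of reach for all procedures over $\mathcal P_s$ if also*

(iv) $c_4(a^2+\zeta^2h)\le s'\ell$, *where $s'=\min(s-1,n)$ and $c_4=c_4(v,B,g,\mu)$ is a constant.*

*Proof.* *Step 1: the alternative model.* Take $\boldsymbol\alpha=\rho\mathbf e_j+a\mathbf u$, where $\mathbf e_j$ is the $j$th coordinate vector. Let the hazard be $Re^{\rho Z_j}$, so that $\Lambda(t)\ge t$. Since $a^2+\rho^2\le a_0^2$, the bounds on $|\boldsymbol\alpha|_2$ and $\operatorname{sd}(V)$ hold. Censor all survivors at $\tau$, and for $t\le\tau$ let
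$$G_t=\exp[-t\{\mu+(1+\eta-e^{\rho\xi})R\}]\,(1-y_t).$$
By (i) and (10), $G_0=1$ and $\partial_t\log G_t\le-\mu/2$. So this is a valid survival function. Moreover,
$$\|G_t-e^{-\mu t}\|_2\le\|y_t\|_2+O(\eta t).$$
Together with (ii), $|y_t|\le\mu t/4$ and $\mu\le M/2$, this proves (1).

By Assumption 4, $nP(\xi\ne Z_j)\le2ne^{-1/(2\rho)}\to0$. Replacing the hazard by $Re^{\rho\xi}$ therefore changes the law of the sample by $o(1)$ in total variation. Call the resulting one-subject law $P_{\mathbf u}$. Given $\mathbf Z$, its at-risk probability, failure density and censoring density are, respectively,
$$\Gamma_t(1-y_t),\qquad Re^{\rho\xi}\Gamma_t(1-y_t),\qquad\Gamma_t[\{\mu+(1+\eta-e^{\rho\xi})R\}(1-y_t)+\partial_ty_t]. \tag{11}$$

*Step 2: integrating out $U$.* Put $q_1(t)=E(R\Gamma_t)$ and $q_0(t)=\mu E\Gamma_t+\eta q_1(t)$. Then $q_1\le1$ and $q_0\ge\mu q_1$. By (8), the at-risk probability given $Z_j$ alone is exactly $E\Gamma_t$. The failure and censoring densities given $Z_j$ are
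$$q_1(t)(1+x_t)\quad\text{and}\quad q_0(t)-q_1(t)x_t,\qquad x_t=(1-\kappa_t)(e^{\rho\xi}-1). \tag{12}$$
Thus the effect of $Z_j$ disappears once $\kappa_t=1$.

Let $\bar P$ give $(Z_j,X,\delta)$ this law, with $\mathbf Z_{-j}$ standard normal and independent of these variables. Let $P_0$ be defined in the same way with $x_t=0$.

The law $P_0$ is a Cox model with $\boldsymbol\alpha=0$ and baseline hazard $E_tR\ge c_0$ on $[0,\tau]$. Its censoring is independent, with hazard $\mu+\eta E_tR\le ME_tR$. By the choice of $\tau$,
$$\int_0^\tau E_tR\,dt=-(1+\eta)^{-1}\log Ee^{-(1+\eta)\tau R}\ge1.$$
Hence $P_0$ belongs to every $\mathcal P_s$. It depends on neither $j$ nor $\mathbf u$.

*Step 3: testing.* Take a procedure with at most $p^{o(1)}$ expected false positives. All covariates are null under $P_0$, so we can choose $j$ with
$$P_0^n(j\in\hat{\mathcal M})\le p^{-1+o(1)}.$$
Let $\chi^2$ be the chi-squared divergence of $\bar P$ from $P_0$. By (12) and $E|Z_j|^3\le2$,
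$$\chi^2=E\int_0^\tau q_1^2x_t^2\left(\frac1{q_1}+\frac1{q_0}\right)dt\le\left(1+\frac1\mu\right)\left(1+\frac2B\right)(1+\eta)^2\frac{\rho^2h}{3}.$$

The ratio $d\bar P/dP_0$ is uniformly $1+o(1)$. Under $\bar P$, its logarithm therefore has mean $(1+o(1))\chi^2/2$ and variance $O(\chi^2)$. By (iii) and Chebyshev's inequality, the log-likelihood ratio of the sample is at most $(1-\varepsilon/2)\log p$ with $\bar P^n$-probability tending to one. Hence
$$\bar P^n(j\in\hat{\mathcal M})\le p^{1-\varepsilon/2}P_0^n(j\in\hat{\mathcal M})+o(1)\to0. \tag{13}$$
For a marginal procedure, this probability is the same under $P_{\mathbf u}^n$. Taking $\mathbf u$ to be a coordinate vector proves the first assertion.

*Step 4: hiding $\mathbf u$.* We use the second moment method for sparse mixtures, as in Ingster et al. (2010). Write $O=(Z_j,X,\delta)$ and
$$dP_{\mathbf u}/d\bar P=1+J(O,U).$$
Under $\bar P$, $U$ is independent of $O$ and $E(J\mid O)=0$.

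The densities (12) and the atom $E\Gamma_\tau$ are bounded below by a positive constant. Each expression in (11) differs from its value at $R=1$, $y\equiv0$ by $O\{|R-1|+(1+R)|y_t|+|\partial_ty_t|\}$, and that value does not depend on $U$. We also have $\|R-1\|_2\lesssim a$ and $\int(\partial_t\kappa_t)^2dt\le1/h$. With (9), these facts give
$$E_{\bar P}J^2\lesssim a^2+\rho^2/(a^2h)=a^2+\zeta^2h.$$
For a suitable $c_4$, condition (iv) thus yields $E_{\bar P}J^2\le s'\ell/4$.

Let $\mathbf u$ equal $(s')^{-1/2}$ on a uniformly chosen set of $s'$ indices other than $j$, and zero elsewhere. Let $\mathbf u'$ be an independent copy, and let $Q$ be the size of the overlap of their supports. Then $U$ and $U'$ have correlation $Q/s'$.

If $f$ is a centred function of a standard normal variable, Hermite expansion gives $Ef(U)f(U')\le\varrho Ef(U)^2$ at correlation $\varrho\in[0,1]$. Applying this given $O$,
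$$E_{\bar P}\left(\frac{dP_{\mathbf u}}{d\bar P}\frac{dP_{\mathbf u'}}{d\bar P}\right)\le1+Q\ell/4.$$
The hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding, 1963, Theorem 4). Since $s'\le n\le p^{1/3}$,
$$1+\chi^2(E_{\mathbf u}P_{\mathbf u}^n,\bar P^n)\le Ep^{Q/4}\le\exp\{(s')^2p^{1/4}/(p-1)\}\to1.$$
So the conclusion of (13) holds for the mixture, and therefore for some $\mathbf u$. That model has at most $s$ nonzero coefficients, and $\alpha_j=\rho$. ∎

### A.5 Proof of Theorem 3

We choose $g$ so that the Cauchy–Schwarz bound (4) is nearly attained.

Let $\rho=(1-\varepsilon)\rho_*$, and choose $\nu>0$ with $(1+\nu)^5(1-\varepsilon)^2\le1$. Fix $a<a_0$ with $\operatorname{sd}(R)\ge v/(1+\nu)$, and take $g(U)=\min(R,B)$. As $B\to\infty$,
$$\|g_0\|_2=\frac{\operatorname{sd}\{g(U)\}}{\operatorname{cov}\{g(U),R\}}\to\frac1{\operatorname{sd}(R)}.$$
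Fix $B\ge\max(1,2/\nu)$ with $\|g_0\|_2\le(1+\nu)^2/v$. Put $h=(1+\nu)^3\rho/(Lv)$, so that $\zeta$ is a constant. Finally, take $\mu=\max(c_3\zeta,1/\nu)$ and $M_0=2\mu/c_0$.

Condition (i) of Lemma 1 follows from these choices and (10). For $t\le h^{1/2}$, (9) and (10) give $\|y_t\|_2\le\{L/(1+\nu)+o(1)\}t$. For $t>h^{1/2}$ they give $\|y_t\|_2=O(h)=o(t)$. This proves (ii). The left side of (iii) is at most
$$(1+\nu)^5\frac{\rho^3}{6Lv}=(1+\nu)^5(1-\varepsilon)^3\ell\le(1-\varepsilon)\ell.$$
Lemma 1 now gives (a). If $s\ell\to\infty$, then $s'\ell\to\infty$ while $a^2+\zeta^2h$ stays bounded. So (iv) holds, which gives (b). ∎

### A.6 Proof of Theorem 4(b)

First suppose that $s\ge\ell^{-1/2}$. Put $x=\min(s\ell,1)$, so that $s'\ell\ge x/2$. In Lemma 1 take $g(U)=I(U>0)$, $B=1$ and $\mu=c_0M/2$. For a small constant $c$, let $a=cx^{1/2}$ and
$$(h,\zeta)=\begin{cases}\big(\ell^{1/2}/x,\ c\,x\,\ell^{-1/4}\big), & \ell^{1/2}\le x\le\ell^{1/4},\\ \big((\ell/x)^{1/3},\ c\big), & \ell^{1/4}<x\le1.\end{cases}$$
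In both cases,
$$h\le1,\qquad\zeta\le c,\qquad\zeta^2h\le c^2x,\qquad\rho=\zeta ah=c^2r(s),\qquad\rho^2h=c^4\ell.$$
By (10), $|y_t|\le c_3ct/4$. Conditions (i)–(iv) therefore hold when $c$ is small enough.

Now suppose that $s<\ell^{-1/2}$. Take $\lambda_0=1$ and $C=1$, and compare $\boldsymbol\alpha=0$ with $\boldsymbol\alpha=\rho\mathbf e_j$ for $\rho=c\ell^{1/2}$. The one-subject log-likelihood ratio is $\delta\rho Z_j-X(e^{\rho Z_j}-1)$. Under the alternative it has variance $O(\rho^2)$ and mean
$$E\{\delta(\rho Z_j-1+e^{-\rho Z_j})\}=O(\rho^2).$$
For small $c$, the argument leading to (13) applies. ∎

### A.7 Proof of Theorem 4(a)

Put $x=s\ell$. If $x$ exceeds a small fixed constant, then $r(s)\gtrsim\ell^{1/3}$ and Theorem 2 applies. Otherwise, for each $h\in[\ell^{1/3},1]$, we construct an estimator that satisfies
$$|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha|_\infty\lesssim(\ell/h)^{1/2}+\min(hx^{1/2},\,h^{1/2}x) \tag{14}$$
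with probability $1-O(n^{-2})$. Split the sample into four parts of size $\lfloor n/4\rfloor$. If a step below cannot be carried out, the procedure retains nothing.

*Step 1: reduction to logistic regression.* Form disjoint pairs within each of parts 1 and 2. Call a pair *comparable* if its smaller time is an observed failure. For such a pair let $\mathbf D=\mathbf Z-\mathbf Z'$, and let $Y$ indicate that the first member failed first. Given the covariates, the probability of a comparable pair with $Y=1$ is $V(\mathbf Z)\int H_t(\mathbf Z)H_t(\mathbf Z')\,dt$. Hence, among comparable pairs,
$$P(Y=1\mid\mathbf D)=\sigma(\boldsymbol\alpha^T\mathbf D),\qquad\sigma(z)=1/(1+e^{-z}).$$

A pair is comparable with probability at least $t_0/2$. Except with exponentially small probability, each of the two parts therefore supplies $N=\lfloor cn\rfloor$ independent comparable pairs.

The law of $\mathbf D$ has density at most $2/t_0$ relative to $N(0,2\Sigma)$, so it is sub-Gaussian. For a unit vector $\mathbf u$ and $|\boldsymbol\theta|_2\le A+1$, the same density bound shows that, with probability at least $1/2$, $|\mathbf u^T\mathbf D|$ exceeds a positive constant while $|\boldsymbol\theta^T\mathbf D|$ is bounded. Thus
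$$\Omega(\boldsymbol\theta)=E\{\sigma'(\boldsymbol\theta^T\mathbf D)\mathbf D\mathbf D^T\}\succeq cI_p. \tag{15}$$

*Step 2: a preliminary fit.* Let $\boldsymbol\beta$ minimize the average logistic loss in part 1 plus $\lambda_n|\boldsymbol\beta|_1$. We use the localization argument of van de Geer (2008).

For a fixed radius $b$, let $\Xi$ be the supremum over $|\mathbf w|_1\le b$ of the absolute centred increment of the average loss from $\boldsymbol\alpha$ to $\boldsymbol\alpha+\mathbf w$. The loss is 1-Lipschitz in the linear predictor. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for $z>0$ and independent random signs $\epsilon_i$,
$$Ee^{z\Xi}\le E\exp\Big(4zb\Big|N^{-1}\sum_i\epsilon_i\mathbf D_i\Big|_\infty\Big)\le2p\exp\{O(z^2b^2/N)\}.$$
Take $\lambda_n$ to be a large multiple of $\ell^{1/2}$. Then $\Xi\le\lambda_nb/2$ with probability at least $1-p^{-2}$.

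Let $b$ be a large multiple of $s\lambda_n$, and consider the convex set
$$\{\mathbf w:|\mathbf w|_1\le b,\ |\mathbf w|_2\le b/(8s^{1/2})\}.$$
For small $x$ it lies in the unit ball. By (15), the increment of the penalized loss on this set is at least
$$c|\mathbf w|_2^2-\lambda_nb/2+\lambda_n(|\mathbf w|_1-2s^{1/2}|\mathbf w|_2).$$
This is positive on both parts of the boundary. By convexity, the error $\boldsymbol\Delta=\boldsymbol\alpha-\boldsymbol\beta$ satisfies
$$|\boldsymbol\Delta|_1\lesssim s\ell^{1/2},\qquad|\boldsymbol\Delta|_2\lesssim x^{1/2},\qquad|\boldsymbol\Delta|_2\le1. \tag{16}$$
From now on we condition on such a $\boldsymbol\beta$.

*Step 3: linear functionals of the error.* Let $\mathbf c_1,\dots,\mathbf c_p$ be vectors independent of part 2. We show that, with probability $1-O(n^{-2})$, every $\mathbf c_j^T\boldsymbol\Delta$ can be estimated from part 2 with error
$$O\{|\mathbf c_j|_2(\ell^{1/2}+x)\}. \tag{17}$$
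We use balancing weights, as in Athey et al. (2018). For each $\mathbf c=\mathbf c_j$, choose $\omega_1,\dots,\omega_N$ without using the $Y_i$, so that
$$N^{-1}\sum_i\omega_i^2\lesssim|\mathbf c|_2^2,\qquad\Big|N^{-1}\sum_i\omega_i\sigma'(\boldsymbol\beta^T\mathbf D_i)\mathbf D_i-\mathbf c\Big|_\infty\lesssim|\mathbf c|_2\ell^{1/2}.$$
These constraints are convex. With large implied constants, (15) and Bernstein's inequality show that $\omega_i=\mathbf c^T\Omega(\boldsymbol\beta)^{-1}\mathbf D_i$ satisfies them with probability $1-O(p^{-2})$.

The estimator is $N^{-1}\sum_i\omega_i\{Y_i-\sigma(\boldsymbol\beta^T\mathbf D_i)\}$. Its error has three parts.

- Given the $\mathbf D_i$, its deviation from its mean is $O(|\mathbf c|_2\ell^{1/2})$ with probability $1-O(p^{-2})$, by Hoeffding's inequality.
- The linear term in the Taylor expansion of that mean differs from $\mathbf c^T\boldsymbol\Delta$ by $O(|\mathbf c|_2\ell^{1/2}|\boldsymbol\Delta|_1)=O(|\mathbf c|_2x)$.
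- The Taylor remainder is at most a constant times $|\mathbf c|_2\{N^{-1}\sum_i(\boldsymbol\Delta^T\mathbf D_i)^4\}^{1/2}$. Markov's inequality, applied to the fourth central moment of this average, makes the remainder $O(|\mathbf c|_2x)$ on a single event of probability $1-O(n^{-2})$.

A union bound over $j$ proves (17).

*Step 4: the early failures.* Take the first $m=\lceil t_0nh/20\rceil$ observed failures in part 3. By (F1), $t_m\le t_0h$ except with probability $e^{-cnh}$. Condition on the times and failure indicators in this part, and define
$$\pi_k(\boldsymbol\theta)=E(V_{\boldsymbol\theta}F_{t_k}),\qquad\mathbf z(\boldsymbol\theta)=\frac1m\sum_{k=1}^m\Sigma^{-1}\nabla\log\{1-\pi_k(\boldsymbol\theta)\}.$$
Gaussianity gives $\nabla V_{\boldsymbol\theta}=(\mathbf Z-\Sigma\boldsymbol\theta)V_{\boldsymbol\theta}$. By (F2), the average $\hat{\mathbf W}=m^{-1}\sum_k\mathbf W_{(k)}$ therefore has conditional mean $\boldsymbol\alpha+\mathbf z(\boldsymbol\alpha)$.

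On $|\boldsymbol\theta|_2\le A+1$, the derivatives of $V_{\boldsymbol\theta}$ of order at most three, in unit directions, have bounded $L^2$ norm. By (2), the corresponding derivatives of $\pi_k$ are $O(h)$. Also $\pi_k\le1/2$. Hence $|\nabla z_j|_2$ and the operator norm of $\nabla^2z_j$ are both $O(h)$.

Since $m/\log p\to\infty$, Bernstein's inequality, Taylor's theorem and (16) give, simultaneously for all $j$ with probability $1-O(1/p)$,
$$\alpha_j=\hat W_j-z_j(\boldsymbol\beta)-\nabla z_j(\boldsymbol\beta)^T\boldsymbol\Delta+O\{(\ell/h)^{1/2}+hx\}. \tag{18}$$

*Step 5: the subjects who have left the risk set.* At $\boldsymbol\beta$, the quantities $\pi_k$, $\nabla\pi_k$, $\Sigma^{-1}\nabla\pi_k$ and $\Sigma^{-1}\nabla^2\pi_k$ are the means of $V_{\boldsymbol\beta}I(X<t_k)$ multiplied, respectively, by
$$1,\qquad\mathbf Z-\Sigma\boldsymbol\beta,\qquad\mathbf W-\boldsymbol\beta,\qquad(\mathbf W-\boldsymbol\beta)(\mathbf Z-\Sigma\boldsymbol\beta)^T-I_p.$$
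These products are observable. By (2) and the Cauchy–Schwarz inequality, each entry has second moment $O(h)$.

Estimate each entry from part 4 by the median of $\lceil40\log p\rceil$ block means. By Chebyshev's inequality, a block mean has error $O\{(h\ell)^{1/2}\}$ with probability at least $3/4$. By Hoeffding's inequality, the median has that accuracy with probability at least $1-p^{-5}$. There are $O(p^3)$ entries. Substituting the estimates therefore gives $\hat z_j$ and $\hat{\mathbf c}_j$ that satisfy, with probability $1-O(p^{-2})$,
$$\max_j|\hat z_j-z_j(\boldsymbol\beta)|+\max_j|\hat{\mathbf c}_j-\nabla z_j(\boldsymbol\beta)|_\infty\le c_5(h\ell)^{1/2}$$
for a constant $c_5$.

Let $\mathbf c_j$ be $\hat{\mathbf c}_j$ soft-thresholded at $c_5(h\ell)^{1/2}$. No entry of $\mathbf c_j$ exceeds the corresponding entry of $\nabla z_j(\boldsymbol\beta)$ in magnitude. Consequently
$$|\mathbf c_j|_2\lesssim h,\qquad|\{\mathbf c_j-\nabla z_j(\boldsymbol\beta)\}^T\boldsymbol\Delta|\lesssim(h\ell)^{1/2}|\boldsymbol\Delta|_1\lesssim h^{1/2}x. \tag{19}$$

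*Step 6: conclusion.* By (16) and (18), the estimator $\hat W_j-\hat z_j$ has error $O\{(\ell/h)^{1/2}+hx^{1/2}\}$. If we also subtract the Step 3 estimate of $\mathbf c_j^T\boldsymbol\Delta$, then (17)–(19) give error $O\{(\ell/h)^{1/2}+h^{1/2}x\}$. Using the first estimator when $h\le x$, and the second otherwise, proves (14).

In the first three regimes of $r(s)$, choose respectively
$$h=1,\qquad h=\ell^{1/2}/x,\qquad h=(\ell/x)^{1/3}.$$
Each lies in $[\ell^{1/3},1]$, and (14) becomes $|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha|_\infty\le c_6r(s)$ for a constant $c_6$.

Retain $\{j:|\tilde\alpha_j|>c_6r(s)\}$ if this set has at most $s$ elements, and retain nothing otherwise. With probability $1-O(n^{-2})$, the result contains $\mathcal M_{3c_6r(s)}$ and no member of $\mathcal N$. Since $s\le n$ in the present case, the expected number of false positives is $O(s/n^2)\to0$. Every step is an explicit calculation or a convex program of size polynomial in $n$ and $p$. ∎
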